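# An $O((\sqrt{nT}+T)L)$ iteration wide-neighborhood method for testing $T$ successive relaxations of a convex quadratic program against a threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wide neighborhood of Ai and Zhang restricts only the small complementarity products, and relaxing a constraint only makes products larger. We ask whether their method can keep running while its data are being relaxed, and at what cost. Consider $T$ linear or convex quadratic programs with bounded variables and $n$ inequalities, revealed one at a time. From one program to the next no slack decreases and the objective does not increase, and a strictly feasible point of the first program is given. For each program we must either certify that its optimal value is at least a fixed threshold, or find a feasible point whose value exceeds the threshold by at most $\varepsilon$. We show that the Ai–Zhang iteration, with its target tied to the objective value, does this in $O((\sqrt{nT}+T)L)$ iterations altogether. Here $L=\ln(nR/\varepsilon)$, and $R$ bounds the data and the reciprocals of the initial slacks. The changes need not be small or sparse. For $1\ll T\ll n$ this improves on both restarting, $O(T\sqrt nL)$, and potential reduction, $O(nL+T)$. The same bound holds for linear programs under entrywise tightenings, including cutting planes, if a constraint violation of $\varepsilon$ is allowed. When only right-hand sides are relaxed and $T\le n$, a total of $O(n^{2.55}\sqrt T L)$ real arithmetic operations suffices.

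**Keywords:** primal-dual interior point method, wide neighborhood, warm start, dynamic linear programming.

**Mathematics Subject Classification:** 90C51, 90C20, 90C05.

## 1 Introduction

We consider a sequence of convex quadratic programs

$$
(P_t)\qquad \text{minimize } f_t(y)=\tfrac12y^TQ_ty+c_t^Ty\quad\text{subject to } B_ty\ge a_t,\quad 0\le y\le e,
$$

for $t=1,\dots,T$, where $y\in\mathbb R^m$, $B_t\in\mathbb R^{p\times m}$, and $Q_t$ is symmetric positive semidefinite. The optimality conditions of each $(P_t)$ form a monotone linear complementarity problem (LCP). We write its $n=p+2m$ constraints as

$$
s_t(y):=A_ty-b_t\ge0,\qquad A_t=(B_t;\,I;\,-I),\quad b_t=(a_t;\,0;\,-e),
$$

and denote its optimal value by $f_t^*$. We make two assumptions.

**(A1)** Each problem relaxes its predecessor: $s_{t+1}(y)\ge s_t(y)$ and $f_{t+1}(y)\le f_t(y)$ whenever $y$ is feasible for $(P_t)$.

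**(A2)** All data entries have absolute value at most $R$, where $R\ge2$, and a point $y^0$ with $s_1(y^0)\ge e/R$ is given.

For example, (A1) holds when entries of $B_t$ increase and entries of $a_t$ and $c_t$ decrease. Problem $(P_{t+1})$ is revealed only after we have answered for $(P_t)$, and it may depend on our answer. A binary search over $t$ is therefore not available.

For a single monotone LCP, Ai and Zhang [1] reconciled wide neighborhoods and large updates with the $O(\sqrt nL)$ iteration bound. They split the Newton direction according to the sign of its right-hand side, and used a neighborhood that measures only the products lying below the target. Their approach was extended to semidefinite programming [14] and to sufficient LCPs [16]. In these works the data are fixed. The one-sided neighborhood, however, suggests a further use: a change of data that enlarges products does no harm to centrality, however large the change is. Does this make a sequence of problems provably cheaper than solving each one afresh?

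Warm starts for interior point methods have been studied for a long time. The guarantees of Yildirim and Wright [19] and of Gondzio and Grothey [10] depend on the size of the perturbation. Goffin and Vial [9] recover an analytic center after $k$ central cuts in $O(k\log(k+1))$ Newton steps. For changes of arbitrary size, van den Brand, Liu and Sidford [4] used the fact that a potential function of Karmarkar's type [11], built on a fixed threshold, does not increase under relaxation. A potential reduction method can then continue through all the changes, with a total of order $nL+T$ steps. Combined with graph data structures, this idea led to almost-linear time algorithms for incremental and decremental flows [5, 3]. Entrywise relaxations and tightenings have also been treated for packing and covering problems, with polynomial dependence on $1/\varepsilon$ [2]. For general problems, one thus has a choice between $\sqrt n$ steps per problem and about $n$ steps in all. For linear programs with $n\gg m$, bounds in terms of $m$ may be preferable [13, 18], and our comparisons concern the case $n=O(m)$.

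We show that about $\sqrt{nT}$ steps suffice for the threshold problem when $T\le n$. As far as we know, this is the first bound to improve on $\min\{T\sqrt n,\,n\}$ for unrestricted relaxations. At $T=\sqrt n$ it replaces $n$ by $n^{3/4}$. The reason is a property of the Ai–Zhang step that seems to have gone unnoticed: a step that is forced to be short lowers the primal barrier function by an amount inversely proportional to its size. Relaxations undo our progress on the duality gap, but not our progress on the barrier function.

We borrow the fixed threshold and the monotone potential from [4]. Our estimate is a geometric mean of two kinds of progress. Estimates of this form were obtained by Nesterov and Nemirovski [15] for the length of a primal central path, and by Dvurechensky and Nesterov [8] for the minimization of a self-concordant function. Here we prove one for longest primal-dual steps, taken from points that may be exponentially far from centered, and apply it across changes of data.

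Section 2 presents the method, and Section 3 analyzes one iteration. Section 4 proves the iteration bounds, and Section 5 bounds the number of arithmetic operations. Section 6 treats tightenings and discusses how far the bound could be improved.

We follow the notation of [1]. The all-one vector is $e$. Products, quotients, logarithms and inequalities of vectors are componentwise, and $x^+=\max\{x,0\}$, $x^-=\min\{x,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_w^2=\sum_iw_iu_i^2$. Throughout, $0<\varepsilon\le1$ and $L=\ln(nR/\varepsilon)$.

## 2 Charging data changes to the large components

We omit the index $t$ when it is fixed. Let

$$
\mathcal F_{++}:=\{z=(y,x,s)\mid s=Ay-b>0,\ x>0,\ A^Tx=\nabla f(y)\}.
$$

If $z\in\mathcal F_{++}$ and $\bar y$ is feasible, then convexity gives

$$
x^Ts(\bar y)=x^Ts+\nabla f(y)^T(\bar y-y)\le x^Ts+f(\bar y)-f(y). \tag{1}
$$

In particular, $z$ certifies that $f^*\ge f(y)-x^Ts$.

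For a target $\sigma>0$, define

$$
\mathcal N(\sigma):=\{z\in\mathcal F_{++}\mid \|(\sigma e-xs)^+\|\le\sigma/16\}.
$$

This is the neighborhood of [1], with their target $\tau\mu$, where $\mu=x^Ts/n$, replaced by a free parameter $\sigma$. The replacement matters because a relaxation can increase $\mu$ enormously, and the target must not follow it.

The two constituent directions $\Delta z_-$ and $\Delta z_+$ solve

$$
\Delta s_\pm=A\Delta y_\pm,\qquad A^T\Delta x_\pm=Q\Delta y_\pm,\qquad s\Delta x_\pm+\theta s\Delta s_\pm=(\sigma e-xs)^\pm. \tag{2}
$$

The choice $\theta=x/s$ gives the Newton directions of [1]. For the sake of Section 5 we allow any vector $\theta$ with

$$
|\theta-x/s|\le \tfrac1{50}\,x/s. \tag{3}
$$

Both systems reduce to linear equations with the positive definite matrix $H=Q+A^T\operatorname{diag}(\theta)A$. As in Algorithm 4.3 of [1], the positive constituent receives a full step:

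$$
z(\alpha):=z+\alpha\Delta z_-+\Delta z_+,\qquad 0\le\alpha\le1.
$$

We shall see that the step size

$$
\bar\alpha:=\max\{\alpha\in[0,1/2]\mid \|(\alpha\Delta s_-+\Delta s_+)/s\|\le1/5\} \tag{4}
$$

is always safe. It is found by solving a scalar quadratic equation.

A change in $B$, $Q$ or $c$ may destroy the equation $A^Tx=\nabla f(y)$. We restore it by adding to the multipliers of the bounds:

$$
\rho:=\nabla f(y)-A^Tx,\qquad x:=x+(0;\ \rho^+;\ -\rho^-). \tag{5}
$$

This repair can create very large products, but it decreases none.

The accuracy we want is described by a continuous nondecreasing *tolerance function* $\psi:\mathbb R\to(0,\infty)$. A gap of $\psi(\ell)$ is acceptable when the best objective value seen so far is $\ell$.

**Algorithm 2.1.**

*Input:* the point $y^0$ and the tolerance function $\psi$.

*Output:* for each $t$, a point of $\mathcal F_{++}$ for $(P_t)$ with $x^Ts\le\psi(f_t(y))$.

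**Step 0** Set $t=1$, $y=y^0$, $s=s_1(y^0)$, $\ell=f_1(y^0)$, $\sigma=\psi(\ell)/(2n)$ and $x=\sigma/s$. Apply (5).

**Step 1** Set $\ell:=\min\{\ell,f_t(y)\}$ and $\sigma:=\psi(\ell)/(2n)$. If $x^Ts\le\psi(\ell)$, go to Step 3.

**Step 2** Solve (2). Choose any $\alpha\in[\bar\alpha,1]$ with $z(\alpha)\in\mathcal N(\sigma)$, for instance the largest. Set $z:=z(\alpha)$ and go to Step 1.

**Step 3** Report $z$. If $t=T$, stop. Otherwise receive the next problem, set $t:=t+1$ and $s:=s_t(y)$, apply (5), and go to Step 1.

An *iteration* is an execution of Step 2.

The iterate belongs to $\mathcal N(\sigma)$, for the current data, at the end of every step. Indeed, Steps 0 and 3 restore the equations, and by (A1) they decrease no product. Step 1 does not increase $\sigma$, and hence does not increase $\|(e-xs/\sigma)^+\|$.

The analysis of [1] does not give a useful bound for this algorithm. It guarantees steps of order $\sqrt{\tau/n}$, where $\tau=\sigma/\mu$, and after Step 3 this ratio can be exponentially small in $L$. We shall instead bound the step sizes on average, using two measures of progress:

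$$
E:=\sum_{i=1}^n\max\{x_is_i,\sigma\},\qquad \phi(y):=\frac{f(y)}{\sigma}-\sum_{i=1}^n\ln s_i(y).
$$

In $\mathcal N(\sigma)$ the first is within a factor $16/15$ of the duality gap. The second is the primal barrier function.

## 3 Technical lemmas

In this section the data and $\sigma$ are fixed, $z\in\mathcal N(\sigma)$, and $x^Ts>2n\sigma$, as in Step 2. Put

$$
w=xs/\sigma,\quad \bar w=\theta s^2/\sigma,\quad g=(w-e)^+,\quad d=(e-w)^+,\quad G=e^Tg.
$$

Then $E=\sigma(n+G)$, and therefore $G>n$. Moreover,

$$
\|d\|\le\tfrac1{16},\qquad w\ge\tfrac{15}{16}e,\qquad |\bar w-w|\le\tfrac{1}{50}w,\qquad \bar w_i\ge0.9\max\{1,w_i,\bar w_i\}. \tag{6}
$$

For a step size $\alpha$, write $z'=z(\alpha)=z+\Delta z$ and

$$
u=\Delta s/s,\qquad v=\Delta x/x,\qquad r=d-\alpha g,\qquad w'=x's'/\sigma.
$$

By (2) we have $wv+\bar wu=r$ and

$$
\kappa:=\sum_iw_iu_iv_i=\Delta x^T\Delta s/\sigma=\Delta y^TQ\Delta y/\sigma\ge0.
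$$

Consequently,

$$
r^Tu=\kappa+\|u\|_{\bar w}^2. \tag{7}
$$

Since $w'=w(e+u)(e+v)$ and $w+r=e+(1-\alpha)g$, we also have

$$
w'=(e+u)(w+r-\bar wu)=e+(1-\alpha)g+(w-\bar w)u+wuv. \tag{8}
$$

The first lemma shows that the change in the primal slacks alone decides whether a step of size at most $1/2$ is safe. The size of the large components plays no role.

**Lemma 3.1.** *The number $\bar\alpha$ is well defined and positive, and $z(\bar\alpha)\in\mathcal N(\sigma)$. Every $\alpha\in[\bar\alpha,1]$ satisfies*

$$
\alpha\ge1/2\quad\text{or}\quad\|u\|\ge1/5. \tag{9}
$$

*Proof.* For $\alpha=0$, (6) and (7) give $0.9\|u\|^2\le d^Tu\le\|u\|/16$, so $\|u\|<1/5$. By continuity $\bar\alpha>0$, and (9) follows from the maximality in (4).

Now let $\alpha=\bar\alpha$, so that $\alpha\le1/2$ and $\|u\|\le1/5$. By (8),

$$
w'=(e+u)(w+r-wu)+\xi,\qquad |\xi|=|(e+u)(w-\bar w)u|\le w|u|/40.
$$

If $w_i\ge1$, the $i$-th component of the first term equals

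$$
1-u_i^2+g_i(1+u_i)(1-\alpha-u_i)\ge1-u_i^2+0.24\,g_i,
$$

while $|\xi_i|\le|u_i|/40+g_i/200$. If $w_i<1$, it equals

$$
1-u_i^2+d_iu_i(1+u_i)\ge1-u_i^2-d_i|u_i|,
$$

while $|\xi_i|\le|u_i|/40$. In both cases $1-w_i'\le u_i^2+(d_i+1/40)|u_i|$. Hence

$$
\|(e-w')^+\|\le\|u\|^2+\left(\tfrac1{16}+\tfrac1{40}\right)\|u\|\le0.0575<\tfrac1{16}.
$$

Finally, $s'>0$ because $\|u\|<1$, and then $x'>0$ because $w'>0$. □

For the rest of the section, $\alpha$ is any step size allowed in Step 2.

**Lemma 3.2.** *The value $E'$ of $E$ at $z'$ satisfies $E'\le(1-\alpha/3)E$.*

*Proof.* Let $\Sigma=\sum_ir_i^2/\bar w_i$. The vectors $g$ and $d$ have disjoint supports, and $g\le w$. Thus (6) gives

$$
\Sigma\le\tfrac{50}{49}\left(\alpha^2G+\tfrac1{240}\right). \tag{10}
$$

By (7) and the Cauchy–Schwarz inequality, $\|u\|_{\bar w}^2\le\Sigma$.

If $\|u\|\ge1/5$, then $\Sigma\ge0.036$, and (10) yields $\alpha^2G\ge0.03$. If $\alpha\ge1/2$, the same conclusion holds because $G>1$. So by (9) and (10), $\Sigma\le1.2\,\alpha^2G$ in all cases. Using $e^Tw\le n+G\le2G$, we obtain

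$$
w^T|u|\le\sqrt{2G}\,\|u\|_w\le\sqrt{2G}\sqrt{\tfrac{50}{49}\Sigma}\le1.6\,\alpha G.
$$

Furthermore, $w_iu_iv_i=(\bar w_iu_i)(w_iv_i)/\bar w_i\le r_i^2/(4\bar w_i)$. It follows from (8) that

$$
G':=e^T(w'-e)^+\le(1-\alpha)G+\tfrac1{50}w^T|u|+\tfrac14\Sigma\le(1-\alpha+0.032\alpha+0.3\alpha^2)G\le\left(1-\tfrac23\alpha\right)G.
$$

Since $G>n$, this gives $n+G'\le(1-\alpha/3)(n+G)$. □

A long step may shrink a slack almost to zero. The next lemma shows that, inside the neighborhood, this can happen only to a component whose product is large enough to pay for it.

**Lemma 3.3.** *For every $i$ we have $u_i-\ln(1+u_i)\le\bar w_iu_i^2$.*

*Proof.* If $u_i\ge0$, the left-hand side is at most $u_i^2/2$. Otherwise write $u_i=-h$, with $0<h<1$. Then

$$
-h-\ln(1-h)=\sum_{k\ge2}\frac{h^k}{k}\le\left(\frac12+\frac13\right)\frac{h^2}{1-h^2}.
$$

Let $W=\max\{1,w_i,\bar w_i\}$. Since $z'\in\mathcal N(\sigma)$ and $w_i+r_i\le W$, (8) gives

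$$
\tfrac{15}{16}\le w_i'=(1-h)(w_i+r_i+\bar w_ih)\le W(1-h^2).
$$

By (6), $\bar w_i(1-h^2)\ge0.9\cdot\frac{15}{16}>\frac56$, which proves the claim. □

We come to the main estimate.

**Lemma 3.4.** *It holds that*

$$
\phi(y')-\phi(y)\le\min\left\{\frac1{900},\ \frac1{16}-\frac1{45\,\alpha}\right\}.
$$

*Proof.* As $f$ is quadratic and $\nabla f(y)=A^Tx$,

$$
f(y')-f(y)=x^T\Delta s+\tfrac12\Delta x^T\Delta s=\sigma\left(w^Tu+\tfrac12\kappa\right).
$$

Therefore

$$
\phi(y')-\phi(y)=(w-e)^Tu+\tfrac12\kappa+\sum_i\bigl(u_i-\ln(1+u_i)\bigr).
$$

Substitute $w-e=g-d=-r/\alpha+(1/\alpha-1)d$, and apply (7) and Lemma 3.3:

$$
\begin{aligned}
\phi(y')-\phi(y)&\le-\frac1\alpha\left(\kappa+\|u\|_{\bar w}^2\right)+\left(\frac1\alpha-1\right)d^Tu+\frac\kappa2+\|u\|_{\bar w}^2\\
&\le-\left(\frac1\alpha-1\right)\left(\|u\|_{\bar w}^2-d^Tu\right).
\end{aligned}
$$

By (6), the last factor is at least $0.9\|u\|^2-\|u\|/16$. This is always at least $-1/900$, and it is at least $1/45$ when $\|u\|\ge1/5$.

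So if $\|u\|\ge1/5$, the change in $\phi$ is at most $-(1/\alpha-1)/45$, which implies both bounds. Otherwise $\alpha\ge1/2$ by (9), and the change is at most $1/900\le1/16-1/(45\alpha)$. □

## 4 The iteration bound

Let $\ell^0$, $s^0$ and $E^0$ be the values at the end of Step 0. Let $\chi_j\ge1$ be the factor by which $E$ grows when $(P_j)$ is replaced by $(P_{j+1})$ in Step 3.

**Theorem 4.1.** *Assume (A1) and (A2). Consider any moment just after the assignments in Step 1 of Algorithm 2.1, and let $N$ be the number of iterations performed so far. In terms of the current $t$, $\ell$, $s$ and $E$, put*

$$
D=\left(2n\int_\ell^{\ell^0}\frac{d\xi}{\psi(\xi)}+\sum_{i=1}^n\ln\frac{s_i}{s_i^0}\right)^+,\qquad
\Gamma_0=\ln\frac{E^0}{E},\qquad \Gamma=\Gamma_0+\sum_{j<t}\ln\chi_j.
$$

*Then*

$$
N\le12\sqrt{D\Gamma}+9\Gamma. \tag{11}
$$

*If only the vectors $a_t$ change, then also $N\le16\,\Gamma_0^++22D$.*

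*Proof.* Let $\alpha_1,\dots,\alpha_N$ be the step sizes. Step 1 does not increase $E$. By Lemma 3.2,

$$
\sum_k\alpha_k\le3\Gamma. \tag{12}
$$

Next consider the potential

$$
\Phi:=-2n\int_\ell^{\ell^0}\frac{d\xi}{\psi(\xi)}+\frac{f_t(y)-\ell}{\sigma}-\sum_{i=1}^n\ln\frac{s_i}{s_i^0}.
$$

It starts at $0$. At the moment in question it is at least $-D$, because $f_t(y)\ge\ell$. We examine how each step changes it.

In Step 1, suppose that $\ell$ is lowered to $\ell'=f_t(y)$. Then $\Phi$ changes by

$$
-2n\int_{\ell'}^{\ell}\frac{d\xi}{\psi(\xi)}+\frac{2n(\ell-\ell')}{\psi(\ell)}\le0,
$$

since $\psi$ is nondecreasing. In Step 2, $\Phi$ changes exactly as $\phi$ does. In Step 3, by (A1), $\Phi$ falls by at least

$$
J_j:=\sum_i\ln\bigl(s_{j+1}(y)_i/s_j(y)_i\bigr)\ge0.
$$

With $J=\sum_{j<t}J_j$, the two bounds of Lemma 3.4 give

$$
\sum_k\frac1{\alpha_k}\le45\left(D+\frac N{16}\right),\qquad J\le D+\frac N{900}. \tag{13}
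$$

Combining (12) and (13) by the Cauchy–Schwarz inequality, we get

$$
N^2\le\Bigl(\sum_k\alpha_k\Bigr)\Bigl(\sum_k\frac1{\alpha_k}\Bigr)\le135\,\Gamma D+9\,\Gamma N,
$$

and (11) follows.

If only $a_t$ changes, then $\rho=0$ in (5) at every execution of Step 3. Hence $\chi_j$ is at most the largest ratio $s_{j+1}(y)_i/s_j(y)_i$, and $\ln\chi_j\le J_j$. By (13), $\Gamma\le\Gamma_0+D+N/900$. Now (11) gives

$$
N\le15\Gamma+6D\le15\Gamma_0+21D+N/60,
$$

which implies the last assertion. □

The number of problems enters (11) only through $\Gamma$. The next lemma shows that each problem contributes $O(L)$ to it.

**Lemma 4.2.** *In Theorem 4.1, suppose that $\psi(\ell^0)\le2n^2R$ and $\psi(\ell)\ge\varepsilon/R$. Then, up to absolute constant factors, $\Gamma_0$ is at most $L$, $\Gamma$ is at most $TL$, and $\sum_i\ln(s_i/s_i^0)$ is at most $nL$.*

*Proof.* At feasible points we have $|f_j|\le n^2R$, $\|\nabla f_j\|_1\le n^2R$ and $s_j\le nRe$. Together with $s^0\ge e/R$, this gives the last bound.

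When a point is reported for $(P_j)$, inequality (1) with $\bar y=y^0$ gives $x^Ts_j(y^0)\le4n^2R$. By (A1) and (A2), $s_j(y^0)\ge e/R$, so $\|x\|_1\le4n^2R^2$. The vector $x=\sigma/s$ in Step 0 satisfies the same bound.

The repair (5) adds $\|\rho\|_1\le n^2R+nR\|x\|_1$ to $\|x\|_1$. Hence, at the end of Step 0 and of every Step 3,

$$
E\le n\sigma+nR\|x\|_1=O(n^4R^4).
$$

On the other hand, up to the moment considered we always have $E\ge n\sigma\ge\varepsilon/(2R)$. So $\Gamma_0$ and each $\ln\chi_j$ are at most $O(L)$. □

We now apply these estimates to a threshold $\gamma$. We may assume $|\gamma|\le n^2R$, since otherwise the question is trivial.

**Theorem 4.3.** *Assume (A1) and (A2). Run Algorithm 2.1 with $\psi(\xi)=\max\{\xi-\gamma,\varepsilon\}$, and halt it as soon as Step 1 finds $\ell\le\gamma+\varepsilon$. Then:*

1. *Each point reported for a problem $(P_t)$ certifies that $f_t^*\ge\gamma$.*
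2. *If the algorithm is halted, the current $y$ is feasible, with value at most $\gamma+\varepsilon$, for the current problem and all later ones.*
3. *The total number of iterations is $O((\sqrt{nT}+T)L)$. If only the vectors $a_t$ change, it is $O(\sqrt{n\min\{T,n\}}\,L)$.*

*Proof.* Before the halt we have $\psi(\ell)=\ell-\gamma$. A reported point therefore satisfies

$$
f_t(y)-x^Ts\ge\ell-\psi(\ell)=\gamma.
$$

At the halt, $\ell=f_t(y)$, and the second assertion follows from (A1).

At every pass through Step 1 with $\ell>\gamma+\varepsilon$, the integral in $D$ is at most $\ln(2n^2R/\varepsilon)$. Lemma 4.2 then gives $D=O(nL)$, $\Gamma=O(TL)$ and $\Gamma_0^+=O(L)$. By Theorem 4.1, the number of iterations preceding any such pass obeys the stated bounds. At most one iteration follows the last such pass. □

For $T=1$ this is the familiar $O(\sqrt nL)$ bound. Estimate (11) also rewards moderate changes: if the factors $\chi_j$ are bounded by a constant, then $\Gamma=O(L+T)$. In that case a sequence of $L$ problems has the same iteration bound, up to a constant factor, as a single one.

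A different tolerance function lets us track the optimal value itself.

**Theorem 4.4.** *Assume (A1), (A2) and $f_T^*\ge1/R$. With $\psi(\xi)=\varepsilon\max\{\xi,1/R\}$, Algorithm 2.1 reports for every $t$ a feasible point with $f_t(y)-f_t^*\le\varepsilon f_t(y)$. It uses $O((\sqrt{nT/\varepsilon}+T)L)$ iterations in total.*

*Proof.* By (A1), $\ell\ge f_T^*\ge1/R$ throughout. The accuracy follows from (1). The integral in $D$ is at most $\varepsilon^{-1}\ln(n^2R^2)$, so Lemma 4.2 gives $D=O(nL/\varepsilon)$ and $\Gamma=O(TL)$. Now apply (11). □

## 5 A partial updating scheme

When only right-hand sides change, the saving carries over to the arithmetic cost. We use Karmarkar's partial updating [11], with the updates grouped for fast matrix multiplication as in Vaidya [17]. We need the following result of Le Gall and Urrutia [12]: a matrix product with dimensions $n$, $n$ and $\lceil\sqrt n\rceil$, in any order, can be computed in $O(n^{2.05})$ operations. We count real arithmetic operations, comparisons and square roots.

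**Algorithm 5.1.** Run Algorithm 2.1 as in Theorem 4.3, with the following choices.

- Take $\theta=x/s$ in the first iteration.
- Before each later iteration, reset $\theta_i:=x_i/s_i$ for exactly those $i$ that violate (3), and update $H^{-1}$.
- Always take $\alpha=\bar\alpha$.

**Theorem 5.2.** *Assume (A1) and (A2), and suppose that only the vectors $a_t$ change. Then Algorithm 5.1 has the guarantees of Theorem 4.3 and uses*

$$
O\bigl(n^{2.55}\sqrt{\min\{T,n\}}\,L+nT\bigr)
$$

*operations.*

*Proof.* Algorithm 5.1 is a special case of Algorithm 2.1, so Theorem 4.3 applies. Let $N$ be its number of iterations. Between two consecutive assignments to $\theta_i$, the quantity $\ln(x_i/s_i)$ moves by at least $\ln1.02$. It therefore suffices to bound the total variation, in the 1-norm, of

$$
\ln(x/s)=\ln(xs)-2\ln s,
$$

from the end of Step 0 to the start of the last iteration.

An iteration moves $\ln s$ by $\|\ln(e+u)\|_1\le\sqrt n/4$. The data changes move it by $J$ in total.

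For $\ln(xs)$ we first bound the increases. In an iteration,

$$
\ln(w'/w)\le u+v=\frac{r+(w-\bar w)u}{w}\le\frac dw+\frac{|u|}{50},
$$

so the increases sum to at most $\sqrt n$. The data changes contribute $J$ in total. Each product starts at most at $E^0$ and stays at least $\frac{15}{16}\sigma\ge\frac{15\varepsilon}{32n}$. Hence the decreases exceed the increases by at most $O(nL)$.

By (13), $J=O(nL+N)$. The total variation, and with it the number of resets, is thus $O(\sqrt n\,N+nL)$.

A reset changes $H$ by a matrix of rank at most one. We process the resets preceding an iteration in groups of at most $\lceil\sqrt n\rceil$, which makes $O(N+\sqrt nL)$ groups overall. By the Sherman–Morrison–Woodbury formula and [12], each group costs $O(n^{2.05})$ operations.

The rest of an iteration costs $O(n^2)$, and a data change costs $O(n)$. The first $H^{-1}$ is computed in $O(n^{2.55})$ operations by fast matrix multiplication. Substituting the bound on $N$ completes the proof. □

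For comparison, let $\omega$ be the exponent of matrix multiplication, and ignore logarithmic factors. Restarting a linear programming solver that runs in matrix multiplication time [6, 7] costs $Tn^\omega$. Taking $n$ steps with dense matrices costs at least $n^3$. Theorem 5.2 is below both when

$$
n^{5.1-2\omega}\ll T\ll n^{0.9}.
$$

With $\omega=2.372$, this range starts at about $n^{0.36}$.

## 6 Tightened problems and limits of the bound

For linear programs, duality turns tightenings into relaxations. No feasible starting point is then needed.

**Theorem 6.1.** *Replace (A1) and (A2) by the following assumptions: $Q_t=0$; all entries have absolute value at most $R\ge2$; and, entrywise, $B_t$ is nonincreasing while $a_t$ and $c_t$ are nondecreasing. Let $|\gamma|\le mR$. With $O((\sqrt{nT}+T)L)$ iterations in total, one can report for each successive $t$ either a point $y$ with*

$$
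0\le y\le e,\qquad c_t^Ty\le\gamma+\varepsilon,\qquad \|(a_t-B_ty)^+\|_1\le\varepsilon,
$$

*or a certificate that neither $(P_t)$ nor any later problem has a feasible point of value at most $\gamma$.*

*Proof.* Put $K=(2mR+1)/\varepsilon$ and $K'=2R(pK+2)$. Consider the problems

$$
\begin{aligned}
\text{minimize}\quad&F_t(\lambda,\zeta)=K'e^T\zeta-Ka_t^T\lambda\\
\text{subject to}\quad&K'\zeta-KB_t^T\lambda+c_t\ge0,\qquad 0\le\lambda\le e,\quad 0\le\zeta\le e.
\end{aligned}
$$

They have at most $2n$ inequalities. They satisfy (A1) because $\lambda\ge0$. They satisfy (A2) with $K'$ in place of $R$ and with starting point $\lambda=e/2$, $\zeta=e/2$. Apply Theorem 4.3 with threshold $-\gamma-\varepsilon$ and precision $\varepsilon/2$. Since $\ln(nK'/\varepsilon)=O(L)$, the iteration bound is as stated.

If the algorithm is halted, then every feasible point $y$ of $(P_t)$ satisfies

$$
c_t^Ty\ge(KB_t^T\lambda-K'\zeta)^Ty\ge-F_t(\lambda,\zeta)\ge\gamma+\varepsilon/2.
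$$

This remains true for later problems, since they are tighter.

Otherwise, let $\hat y\ge0$ be the reported multipliers of the first $m$ constraints. The Lagrangian of a linear program at a dual feasible point is constant, and here its value is at least $-\gamma-\varepsilon$. Dropping the terms that belong to the bounds, we find

$$
F_t(\lambda,\zeta)-\hat y^T(K'\zeta-KB_t^T\lambda+c_t)\ge-\gamma-\varepsilon
$$

for all $(\lambda,\zeta)$ in the unit box. Minimizing over the box gives

$$
\pi(\hat y)+K'\|(\hat y-e)^+\|_1\le\gamma+\varepsilon,\qquad\text{where }\ \pi(y):=c_t^Ty+K\|(a_t-B_ty)^+\|_1.
$$

The function $\pi$ is Lipschitz in the 1-norm, with constant $R+KpR\le K'$. So $y=\min\{\hat y,e\}$ satisfies $\pi(y)\le\gamma+\varepsilon$. As $c_t^Ty\ge-mR$, its total violation is at most $(2mR+1)/K=\varepsilon$. □

A constraint that has not yet been generated can be represented by the redundant row $Re^Ty\ge-R$, since every row with entries in $[-R,R]$ is a tightening of it. Theorem 6.1 therefore covers $T$ rounds of cutting planes of arbitrary depth, given a bound $p$ on the total number of cuts.

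Two examples indicate how much room is left.

First, take $c_t=0$, $\gamma=0$, $\varepsilon=1/4$ and $p=m$, and start with redundant rows. After the $t$-th report, for $t\le m$, add the cut $y_t\ge1$ or the cut $y_t\le0$, choosing one that the reported point violates by at least $1/2$. All the problems are feasible, and any method must change its answer $m=n/3$ times. Thus, if a new answer takes at least one iteration, no bound $O(\sqrt n\,T^\delta L^{O(1)})$ with $\delta<1/2$ can hold for all $T\le n$.

Second, take $T$ unrelated feasible systems in disjoint sets of variables, each with $n/T$ inequalities, and reveal them one at a time. This is an instance of Theorem 6.1. Solving each system at the standard rate takes

$$
T\sqrt{n/T}\,L=\sqrt{nT}\,L
$$

iterations. A better bound would therefore beat the square-root rate, on average, over a sequence of unrelated problems. This is evidence only: we do not prove a matching lower bound for $1\ll T\ll n$.

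Finally, Lemma 3.4 uses the objective function, so our results do not extend as they stand to a general monotone LCP. We have not tested the method numerically.
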